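\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ramp}{ramp}

\begin{document}
\title{Fashion Cycles from Voters Who Forget at Different Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the boredom model of Das Sarma, Gollapudi, Panigrahy and Zhang, an item loses utility in proportion to an exponentially fading memory of its use. When memory fades slowly, a greedy individual ends up consuming the items in fixed shares, so nothing rises or falls in popularity. We ask whether the same is true of a society that chooses its fashion by holding elections. We consider large electorates with smoothly distributed tastes and no social influence, voting sincerely under plurality, Borda or any other scoring rule, in the limit of slow decay.

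The answer depends on the rates at which the voters forget. First, if the rates are equal, or there are only two items, the shares converge. A society that maximizes current welfare converges whatever the rates. Second, for any $n\ge4$ items and any two distinct rates, however close, there is an electorate in which $n-1$ items take turns capturing almost the whole market, forever. Third, we determine exactly when rates can destabilize a steady state in which all items are used. For $n\ge4$, such a state is locally stable for all tastes if and only if the ratio of the largest rate to the smallest is at most $\big(1+\sin\frac{\pi}{n-1}\big)/\big(1-\sin\frac{\pi}{n-1}\big)$. For three items it is always locally stable, and we leave global convergence open.
\end{abstract}

\section{Introduction}

A style in fashion holds much of the market for a while, then nearly disappears, and later returns. Das Sarma, Gollapudi, Panigrahy and Zhang~\cite{DGPZ} proposed boredom as the cause. In their model each use of an item adds to a memory that decays at a rate $r$, and the memory lowers the item's utility. A person who always takes the best item therefore keeps switching.

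Switching can mean two different things.
\begin{enumerate}
\item \textbf{Alternation.} The items are interleaved, and each has nearly the same share in every window of about $1/r$ steps, the span of a memory. A chart of market shares is flat.
\item \textbf{Fashion cycles.} The shares themselves rise and fall, by an amount that does not vanish as $r\to0$.
\end{enumerate}
For an individual, boredom gives only alternation, since greedy choice confines the utilities of the items in use to a narrow band~\cite{DGPZ}. The same paper describes a society as voting on a common style, and compares it to a single individual. The theorem behind that comparison concerns total welfare, with one decay rate shared by everybody. It involves no ballots. This suggests our question: \emph{if bored people really do vote, can boredom alone produce fashion cycles?}

\medskip
\noindent\textbf{Discussion of our results.}
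We study large electorates with smoothly distributed tastes that vote sincerely under a scoring rule, and we let memory decay slowly. In this setting the answer is yes, and two ingredients are both needed. One is the election: a society that adds up utilities settles to constant shares, whatever its members' decay rates. The other is a difference in those rates: an electorate with a common rate also settles, however much its members disagree about the items.

With both ingredients and at least four items, an arbitrarily small difference in rates is enough for suitable tastes to produce cycles of nearly full amplitude. No voter imitates another, avoids another, or acts strategically. Left alone, each of them would settle.

A steady state that uses all the items is harder to upset. With four items it can be locally unstable only if the rates differ by a factor above $7+4\sqrt3$. With seven items the critical factor is $3$, and with $n$ items it is $1+2\pi/n+O(n^{-2})$. We determine it exactly for every $n$. Below this factor our cycles coexist with a stable steady state, which the society never reaches from empty memory.

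\medskip
\noindent\textbf{Outline of the paper.}
Section~\ref{sec:contrib} gives the model and states the results. Section~\ref{sec:tech} proves them, and Section~\ref{sec:future} lists what remains open.

\medskip
\noindent\textbf{Related work.}
The closest work is~\cite{DGPZ}, whose model of an individual we adopt. Rebounding bandits~\cite{LKLM} use essentially the same satiation law for one decision maker. Other formal accounts of fashion rely on a wish to resemble some people and differ from others~\cite{KS,MMM,Pes,Tou}. Cycles in repeated elections have been derived from party competition over durable public goods~\cite{SG}, from learning with short memory~\cite{LR}, and from strategic responses to polls~\cite{WBW}. Jackson and Yariv~\cite{JY} show that unequal discounting of the future obstructs the aggregation of preferences. Our voters are myopic and differ in how they discount the past. We know of no earlier analysis of scoring rules in the boredom model.

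For fixed $r$ our process is a piecewise contraction. In suitable families such maps are almost always asymptotically periodic~\cite{GP}, but periodicity does not distinguish alternation from a fashion cycle. As $r\to0$ with a common rate, the process becomes the best-response dynamics of Gilboa and Matsui~\cite{GM}, which can cycle in general games~\cite{Sha}. Our convergence proofs are relatives of the classical arguments for gross substitutes~\cite{ABH} and stable games~\cite{HS}. In some evolutionary games unequal adaptation rates suppress oscillation~\cite{Mas}, whereas here they are necessary for it. Our stability threshold resembles the secant condition for feedback loops~\cite{TO,Thr}. Its proof combines the matrix-tree theorem with a sector argument of the kind Kellogg used for $P$-matrices~\cite{Kel}.

\section{Contributions of Our Study}\label{sec:contrib}

\subsection{Modeling a bored electorate}

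There are $n\ge2$ items. Let $\Delta\subset\R^n$ be the probability simplex, with vertices $e_1,\dots,e_n$. At each step $\tau=0,1,\dots$ the society consumes one item, recorded as a vertex $x(\tau)$. A person with \emph{relative rate} $\rho>0$ forgets at rate $r\rho<1$ and has memory vector
\[
M^\rho(\tau+1)=(1-r\rho)M^\rho(\tau)+r\rho\,x(\tau).
\]
Thus $M_i^\rho$ is the recent market share of item $i$ as this person remembers it. As in~\cite{DGPZ}, the person's utility for item $i$ is $v_i-\alpha_iM_i^\rho$, where $v_i$ is a base utility and $\alpha_i>0$ is a boredom coefficient.

An \emph{electorate} consists of finitely many groups, each a continuum of voters. Group $g$ has a mass $\pi_g>0$, a relative rate, and a vector $\alpha^g$ of boredom coefficients. Within a group, the base utilities $v_1,\dots,v_n$ are independent normal variables with arbitrary means and positive variances. Let $R$ be the set of relative rates that occur, and call $\kappa=\max R/\min R$ the \emph{spread}. The \emph{state} is $\bM=(M^\rho)_{\rho\in R}$, where each $M^\rho$ is nonnegative with sum at most $1$. For $f\in\Delta$ we write $\bff$ for the state in which every $M^\rho$ equals $f$.

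A \emph{scoring rule} is a list $\sigma_1\ge\dots\ge\sigma_n$ with $\sigma_1>\sigma_n$. Each voter ranks the items by current utility and gives $\sigma_p$ points to the item in position $p$. Plurality, Borda and veto are examples. The vector of total scores has the form
\[
s(\bM)=\sum_{\rho\in R}s^\rho(M^\rho),
\]
where $s^\rho$ counts the points from voters of rate $\rho$. For comparison, the \emph{welfare rule} takes the score of an item to be its total current utility. An item with the highest score is a \emph{winner}. A \emph{steady state} is a vector $f\in\Delta$ such that every item with $f_i>0$ is a winner at $\bff$.

A \emph{$\delta$-run} is a trajectory in which the item consumed at each step has score within $\delta$ of the highest. Exact elections, with any tie-breaking, give $\delta$-runs for every $\delta$. The tolerance also covers finite populations. By the uniform law of large numbers for translates of a polyhedral cone, a large enough random sample of voters has, with high probability, scores within $\delta/2$ of $s$ at all states.

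We say that the society \emph{settles at $f$} if for every $\epsilon>0$ there are $\delta,T>0$ such that every $\delta$-run with $r<\delta$, from any initial state, has $\|\bM(\tau)-\bff\|\le\epsilon$ for all $\tau\ge T/r$.

\subsection{Societies that settle}

\begin{theorem}\label{thm:settle}
Under any scoring rule or the welfare rule, every electorate has a unique steady state $f$, which does not depend on the rates. Under the welfare rule the society always settles at $f$. Under a scoring rule it settles at $f$ in each of the following cases:
\begin{enumerate}
\item[(a)] all voters have the same rate;
\item[(b)] there are two items;
\item[(c)] $\alpha^g_1=\dots=\alpha^g_n$ in every group $g$.
\end{enumerate}
\end{theorem}

Our voters do not influence one another. In~\cite{DGPZ}, the vector $u_i$ of people's utilities for item $i$ evolves as $u_i(\tau+1)=Pu_i(\tau)-[b_i(\tau+1)-b_i(\tau)]$, where $P$ is an influence matrix and $b_i$ lists the people's boredom with $i$. Influence that leads to consensus brings us back to the welfare rule.

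\begin{observation}\label{obs:influence}
Fix a finite society with arbitrary relative rates and a primitive row-stochastic influence matrix $P$. If it starts from its base utilities with empty memory and votes by plurality, its memories settle at a fixed share vector as $r\to0$.
\end{observation}

\subsection{Societies that cycle}

With four or more items, the hypothesis in (a) cannot be relaxed to any bound on the spread.

\begin{theorem}\label{thm:cycle}
Fix $n\ge4$, a scoring rule, $\kappa>1$ and $0<\eta\le1/2$. There are an electorate with $R=\{1,\kappa\}$ and constants $\delta,T>0$ with the following property. Every $\delta$-run with $r<\delta$ that starts from empty memory splits into consecutive blocks of at most $T/r$ steps, and in every block the shares $M^1_1,M^1_2,\dots,M^1_{n-1}$ exceed $1-\eta$ one after another. The steady state of this electorate gives every item a positive share.
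\end{theorem}

The electorate depends on $\kappa$ and $\eta$. The remaining item is a niche product that acts as a timer. While item $1$ is in fashion, the voters who forget quickly hold the niche at a small constant share. The memory of the other voters approaches that share only gradually. When it gets close, they tire of the niche and move to item $2$. By then item $1$ is so heavily remembered that it cannot respond, and the lead passes down a chain of items while the timer resets. With equal rates the two memories would coincide and there would be no delay.

\subsection{The threshold for local stability}

As $r\to0$, runs converge to continuous trajectories (Lemma~\ref{lem:limit}). A \emph{flow} is a Lipschitz path of states $\bM(t)$, together with a measurable $x(t)\in\Delta$, such that for almost every $t$
\[
\dot M^\rho=\rho\,(x-M^\rho)\quad(\rho\in R),\qquad x_i>0\ \Longrightarrow\ i\text{ is a winner at }\bM(t).
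\]
Each total $\sum_iM_i^\rho$ tends to $1$, so for local questions we consider flows in $\Delta^R$. A steady state $f$ is \emph{stable} if flows that start close enough to $\bff$ stay close and converge to it. It is \emph{unstable} if some neighborhood of $\bff$ is left by flows that start arbitrarily close to $\bff$.

\begin{theorem}\label{thm:threshold}
Fix $n\ge2$, a scoring rule and $\kappa\ge1$. If
\begin{equation}\label{eq:threshold}
(n-1)\arcsin\frac{\kappa-1}{\kappa+1}\le\pi,
\end{equation}
then in every electorate of spread $\kappa$, a steady state with all shares positive is stable. Otherwise there is an electorate with $R=\{1,\kappa\}$ whose steady state has all shares positive and is unstable.
\end{theorem}

Condition~\eqref{eq:threshold} always holds for $n\le3$. For $n\ge4$ it says that
\[
\kappa\le\kappa_n=\frac{1+\sin\frac{\pi}{n-1}}{1-\sin\frac{\pi}{n-1}},
\qquad\text{so that}\quad \kappa_4=7+4\sqrt3,\quad\kappa_5=3+2\sqrt2,\quad\kappa_7=3 .
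\]
The threshold is the same for all scoring rules. For $1<\kappa\le\kappa_n$, the electorate of Theorem~\ref{thm:cycle} cycles forever although its only steady state is stable.

\section{Technical details}\label{sec:tech}

Let $\ones$ be the all-ones vector and $Z=\{y\in\R^n:\sum_iy_i=0\}$. We often use the following fact: at almost every time, the maximum of finitely many Lipschitz functions has the same derivative as each function that attains it.

\subsection{Flows and scores}

The first lemma is a standard compactness argument; compare~\cite{BHS}. Runs and flows make sense for any continuous map $s$ from states to $\R^n$.

\begin{lemma}\label{lem:limit}
Let $s$ be continuous and let $r_j,\delta_j\to0$. For each $j$ take a $\delta_j$-run with $r=r_j$, place step $\tau$ at time $r_j(\tau-\tau_j)$, and interpolate linearly. If $\tau_j=0$, a subsequence converges locally uniformly to a flow on $[0,\infty)$. If $r_j\tau_j\to\infty$, a subsequence converges locally uniformly to a flow on $\R$.
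\end{lemma}

\begin{proof}
The paths are bounded and uniformly Lipschitz, and satisfy $\dot M^\rho=\rho(x^{(j)}-M^\rho)+O(r_j)$ for step functions $x^{(j)}$ with values in $\Delta$. Pass to a subsequence along which the paths converge locally uniformly and $x^{(j)}\to x$ in the weak-$*$ sense. The integrated equations pass to the limit. Suppose $i$ is not a winner at the limit state $\bM(t)$. By continuity there is an interval around $t$ on which $i$ is not consumed for any large $j$. Hence $x_i=0$ almost everywhere on that interval.
\end{proof}

\begin{lemma}\label{lem:scores}
Under a scoring rule, group $g$ contributes the score vector $\nabla\Phi^g(-\alpha_1^gM_1,\dots,-\alpha_n^gM_n)$, where $M$ is its memory and $\Phi^g$ is a smooth function whose Hessian is positive definite on $Z$. The Jacobian $Q^\rho$ of $s^\rho$ has positive off-diagonal entries and zero column sums.
\end{lemma}

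\begin{proof}
Let $\phi(u)=\sum_p\sigma_pu_{(p)}$, where $u_{(p)}$ is the $p$th largest coordinate of $u$. This function is Lipschitz, and away from ties its gradient is the vector of points given by a voter with utilities $u$. Put $\Phi^g(y)=\pi_g\,\mathbb E\,\phi(v+y)$. It is smooth because $v$ is normal.

Raising $y_k$ by a small $\epsilon$ never gains points for an item $i\ne k$. Fix $p$ with $\sigma_p>\sigma_{p+1}$. With probability at least a constant times $\epsilon$, the change moves $i$ from position $p$ to position $p+1$. So the Hessian has negative off-diagonal entries. Its rows and columns sum to zero, since the total number of points is constant. It is therefore the Laplacian of a complete graph with positive weights, and is positive definite on $Z$. Finally, $Q^\rho$ is the sum of $-\nabla^2\Phi^g\,\mathrm{diag}(\alpha^g)$ over the groups of rate $\rho$.
\end{proof}

Let $Q$ be any matrix with zero column sums and off-diagonal entries at least $q>0$. For $0\neq y\in Z$ the set $S=\{i:y_i>0\}$ is nonempty and proper, and
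\begin{equation}\label{eq:cut}
\sum_{i\in S}(Qy)_i=-\sum_{i\in S,\;k\notin S}\big(Q_{ki}|y_i|+Q_{ik}|y_k|\big)\le-q\|y\|_1 .
\end{equation}
In particular $Q$ maps $Z$ bijectively onto $Z$.

The next lemma lets us design scores directly. Let $G$ be the standard normal distribution function. A \emph{switch of rate $\rho$ from $i$ to $k\ne i$} is a map
\[
\bM\mapsto w\,G\big((M_i^\rho-c)/\beta\big)\,(e_k-e_i),\qquad w,\beta>0,\ c\in\R .
\]

\begin{lemma}\label{lem:design}
Fix a scoring rule. Let $s^*$ be a constant vector plus finitely many switches, whose rates form the set $R$. There is a sequence of electorates with rate set $R$ whose score maps, after subtracting a fixed multiple of $\ones$, converge to $s^*$ uniformly, together with their first derivatives.
\end{lemma}

\begin{proof}
We describe the $j$th electorate. Fix $p$ with $\sigma_p>\sigma_{p+1}$. For each switch take a group of rate $\rho$ and mass $w/(\sigma_p-\sigma_{p+1})$, with all variances equal to $\beta^2/2$. Let $\alpha_i=1$, and let the other coefficients be $1/j$. Give $v_i$ mean $c$ and $v_k$ mean $0$. Give the other items the means $j,2j,\dots,(p-1)j$ and $-j,-2j,\dots,-(n-p-1)j$.

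As $j\to\infty$ the other items take fixed positions, leaving positions $p$ and $p+1$ to $i$ and $k$. In the limit $k$ is ahead when $v_i-v_k<M_i^\rho$, which has probability $G((M_i^\rho-c)/\beta)$. So the group's score tends to the switch plus a constant vector. The map $\nabla\Phi^g$ is the convolution of a fixed Gaussian with uniformly bounded functions that converge almost everywhere. By dominated convergence, it converges locally uniformly together with its derivatives.

It remains to adjust the constant. A group with means $j,2j,\dots,nj$ in some order, unit variances and coefficients, and any rate in $R$ casts a fixed ballot in the limit, with the same kind of convergence. Equal masses on all ballots that rank $i$ first contribute a positive multiple of $e_i$ plus a multiple of $\ones$. Modulo $\ones$, every vector is a positive combination of the $e_i$.
\end{proof}

\subsection{Convergence to the steady state}

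\begin{proof}[Proof of Theorem~\ref{thm:settle}]
A steady state exists by Kakutani's theorem, applied to the map that sends $f$ to the face of $\Delta$ spanned by the winners at $\bff$. The definition does not involve the rates.

Suppose that $f\ne f'$ are steady states, with top scores $\mu$ and $\mu'$. Let $S=\{i:f_i'>f_i\}$. The items of $S$ are winners at $\bff'$, so
\[
|S|\mu'=\sum_{i\in S}s_i(\bff')<\sum_{i\in S}s_i(\bff)\le|S|\mu .
\]
For a scoring rule, the strict inequality follows by integrating~\eqref{eq:cut} along the segment from $f$ to $f'$. For the welfare rule it holds term by term. Exchanging $f$ and $f'$ gives $\mu<\mu'$, a contradiction.

If the society does not settle at $f$, Lemma~\ref{lem:limit} gives a flow on $\R$ with $\bM(0)\ne\bff$. So it suffices to show that every flow on $\R$ is constantly $\bff$. Such a flow lies in $\Delta^R$, because $1-\sum_iM_i^\rho$ is a bounded multiple of $e^{-\rho t}$.

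\paragraph{Case (a).} There is a single memory vector $M$. Let $\ell(t)$ be the top score, and let $q>0$ be a lower bound for the off-diagonal entries of the Jacobian on $\Delta$. For almost every $t$, each item with $\dot M_i>0$ has $x_i>0$, so it is a winner and $\dot s_i=\dot\ell$. Applying~\eqref{eq:cut} with $y=\dot M$ gives
\[
\dot\ell\le-(q/n)\|\dot M\|_1 .
\]
This also holds when $\dot M=0$. Since $\ell$ is bounded, the path has finite length and has limits as $t\to\pm\infty$. An item that is not a winner at one of these limits satisfies $\dot M_i=-\rho M_i$ near that end, so its limiting share is zero. Both limits are therefore steady states, and both equal $f$. Then $\ell$ is constant, so $\dot M=0$ and $M\equiv f$.

\paragraph{The other cases.} In each of them there are strictly convex smooth functions $\Psi^\rho$ on $\Delta$ whose derivative in a direction $y\in Z$ is $-\langle s^\rho(M),y\rangle$. For the welfare rule $\Psi^\rho$ is a quadratic. In case (b) it is an antiderivative of $s_2^\rho-s_1^\rho$ along the segment $\Delta$, and this difference increases strictly with $M_1$ by Lemma~\ref{lem:scores}. In case (c) it is the sum of $\Phi^g(-\alpha_1^gM)/\alpha_1^g$ over the groups of rate $\rho$.

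Put $V^\rho(M)=\Psi^\rho(M)-\Psi^\rho(f)+\langle s^\rho(f),M-f\rangle$. This function is convex, vanishes at $f$ and is positive elsewhere. Along the flow, $V=\sum_\rho V^\rho(M^\rho)/\rho$ satisfies
\[
\dot V=\langle s(\bff)-s(\bM),\,x-f\rangle+\sum_\rho\langle s^\rho(f)-s^\rho(M^\rho),\,f-M^\rho\rangle .
\]
The first term is at most $0$, since $f$ maximizes $\langle s(\bff),\cdot\rangle$ over $\Delta$ and $x$ maximizes $\langle s(\bM),\cdot\rangle$. By convexity the sum is at most $-\sum_\rho V^\rho(M^\rho)$. Hence $\dot V\le-(\min R)V$. As $V$ is nonnegative and bounded on all of $\R$, it is zero.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:influence}]
The powers $P^l$ converge geometrically to $\ones\nu^\top$ for a positive probability vector $\nu$. Unrolling the recurrence gives
\[
u_i(\tau)=P^\tau u_i(0)-\sum_{l=0}^{\tau-1}P^l\,[b_i(\tau-l)-b_i(\tau-l-1)].
\]
Each increment of $b_i$ is $O(r)$. So every person's utility for $i$ differs from $\nu^\top(u_i(0)-b_i(\tau))$ by $O(r)$ plus a term that decays geometrically in $\tau$. A plurality winner is somebody's favorite. Given $\delta$, for small $r$ and after a fixed number of steps, the trajectory is therefore a $\delta$-run of the welfare rule with masses $\nu$. Welfare scores depend on base utilities only through their means, so Theorem~\ref{thm:settle} applies.
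\end{proof}

\subsection{Construction of the cycles}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Let $m=n-1\ge3$ and label the items $0,1,\dots,m$, with $0$ the niche item. Write $M=M^1$ for the slow memory, and $N=M_0^\kappa$ for the fast memory of the niche. Put $h=\eta/3$ and $\theta=1-1/\kappa$. Choose $L$ with $e^{1-L}\le\min(h,\theta/3,1/n)$, so that $L>2$, and set
\[
d=\tfrac16\theta he^{-L},\qquad t^*=L+1+\ln(h/d),\qquad a=\tfrac14e^{-t^*},\qquad c=\tfrac14e^{-L-2}.
\]
Let $\ramp(y;y_0,y_1)$ be $0$ for $y\le y_0$, $1$ for $y\ge y_1$, and linear in between. Define
\begin{align*}
A&=\ramp(M_1/a;\,1-d/h,\,1), & H&=\ramp(N/h;\,1-d/h,\,1),\\
C_1&=\ramp(M_0;\,h-3d,\,h-2d), & C_i&=\ramp(M_i;\,c,\,2c)\quad(2\le i<m),
\end{align*}
and $C_m=0$. With $w_i=3^{m-i}$, consider the scores
\[
s^*_1=1-w_0(A-H),\qquad s^*_0=w_0(A-H)-w_1C_1,\qquad s^*_i=w_{i-1}C_{i-1}-w_iC_i\quad(2\le i\le m).
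\]
Here $A$ moves points from item $1$ to item $0$, $H$ from $0$ to $1$, $C_1$ from $0$ to $2$, and $C_i$ from $i$ to $i+1$. Each is a ramp in a memory of the item that loses the points. A ramp is a uniform limit of positive combinations of normal distribution functions. So by Lemma~\ref{lem:design}, electorates with $R=\{1,\kappa\}$ approximate $s^*$ uniformly, up to multiples of $\ones$. We first analyze the flows of $s^*$.

The scores sum to $1$, so a winner has positive score. This gives the first of three rules.
\begin{itemize}
\item[(W1)] Item $0$ wins only if $A>H$. An item $i\ge2$ wins only if $C_{i-1}>0$.
\item[(W2)] If $A=1$ and $H=0$, then item $0$ is the only winner.
\item[(W3)] If $C_i=1$ for some $1\le i<m$, then no item above $i+1$ wins, and item $1$ wins only if $H>A$.
\end{itemize}
For (W2), note that $s_0^*\ge2w_1$ while every other score is at most $w_1$. For (W3), note that $s^*_{i+1}\ge2w_{i+1}\ge2$ while $s_k^*\le w_{i+1}$ for $k>i+1$.

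Let $\mathcal B$ be the closed set of states with
\[
N\le h,\qquad M_0\le\theta h/2,\qquad M_i\le c\quad(2\le i\le m-2),\qquad M_{m-1}\le5c/2 .
\]
It contains the empty memory. Take any flow that starts in $\mathcal B$. Each $M_i$ decays no faster than $e^{-t}$, and decays exactly at that rate while $i$ is not a winner.

When $N>h$ we have $H=1$, so item $0$ does not win. Hence $N\le h$ at all times. The quantity $Y=M_0-N/\kappa$ satisfies
\begin{equation}\label{eq:Y}
\dot Y=N-M_0=\theta N-Y .
\end{equation}
Since $Y(0)\le\theta h/2$, it follows that $Y(t)\le\theta h-\frac12\theta he^{-t}$, and so
\begin{equation}\label{eq:lag}
M_0(t)\le h-\tfrac12\theta he^{-t}\qquad(t\ge0).
\end{equation}
This lag is where the construction needs $\kappa>1$.

\paragraph{Claim 1.} $M_1(L)\ge1-2h$.

By~\eqref{eq:lag}, $C_1=0$ on $[0,L]$. By (W1) and the definition of $\mathcal B$, applied to one item after another, none of $2,\dots,m-1$ wins on $[0,L]$. So $M_{m-1}\le c$ on $[1,L]$, and item $m$ does not win there either. Only items $0$ and $1$ are consumed on $[1,L]$, which gives $M_0(L)+M_1(L)\ge1-e^{1-L}$. The claim follows because $M_0\le h$.

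\paragraph{Claim 2.} Let $t_2$ be the first time after $L$ at which $M_1=a$. Then $t_2\le t^*+\ln(1/a)$ and $M_2(t_2)\ge1-2h$.

For the moment allow $t_2=\infty$. Since $M_1(L)\ge1/2$, we have $t_2\ge t^*+L$. On $[L,t_2]$ we have $A=1$. Whenever $N<h-d$ on this interval, (W2) gives $\dot N=\kappa(1-N)\ge h$. So $N\ge h-d$ on $[L+1,t_2]$. As $Y(L+1)\ge-h/\kappa$, equation~\eqref{eq:Y} yields
\[
M_0(t)\ge h-d-he^{-(t-L-1)}\qquad(L+1\le t\le t_2).
\]
Thus $C_1=1$ on $[t^*,t_2]$. By (W3), and since $A=1\ge H$, only items $0$ and $2$ win there. So $M_1$ decays freely, which bounds $t_2$. The interval has length at least $L$, so $M_2(t_2)\ge1-e^{-L}-h$.

\paragraph{Claim 3.} For $i=2,\dots,m-1$, let $t_{i+1}$ be the first time after $t_i$ at which $M_i=2c$. Then
\[
L+2\le t_{i+1}-t_i\le2+\ln\frac1{2c},\qquad M_{i+1}(t_{i+1})\ge1-e^{-L},
\]
and for $2\le k\le i$, none of the items $0,\dots,k$ wins on $[t_k+2,\,t_{i+1}]$.

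We use induction on $i$, allowing $t_{i+1}=\infty$ at first. For $2\le k\le i$ we know that $M_k(t_k)\ge1/2$. Hence $t_{k+1}-t_k\ge L+2$, and $C_k=1$ on $[t_k,t_{k+1}]$. So (W3) applies throughout $[t_2,t_{i+1}]$, and we now work within this interval.

The signals $A$ and $H$ are the same nondecreasing function of $M_1/a$ and $N/h$ respectively. So item $1$ wins only if $M_1/a<N/h$, and item $0$ wins only if $N/h<M_1/a$. A term that attains $U=\max(M_1/a,N/h)$ therefore belongs to an item that is not winning, and $\dot U\le-U$ almost everywhere. Since $U(t_2)=1$, from time $t_2+1$ on we have $U\le1/e<1-d/h$. Then $A=H=0$, and neither $0$ nor $1$ wins. From time $t_2+2$ on we have $M_0\le h/e<h-3d$, so $C_1=0$ and item $2$ does not win.

Now take $k=3,\dots,i$ in turn. Item $k-1$ does not win after $t_k$, and $M_{k-1}(t_k)=2c$. So $C_{k-1}=0$ from time $t_k+2$ on, and item $k$ does not win from then on. Together with (W3), this leaves $i+1$ as the only winner on $[t_i+2,t_{i+1}]$. The upper bound on $t_{i+1}$ and the lower bound on $M_{i+1}(t_{i+1})$ follow.

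\paragraph{Closing the cycle.} By Claim 3, at time $t_m$ we have
\[
N\le he^{-L},\qquad M_0\le he^{-L},\qquad M_i\le2ce^{-L}\quad(2\le i\le m-2),\qquad M_{m-1}=2c .
\]
So all the inequalities that define $\mathcal B$ hold at $t_m$ with a positive margin that does not depend on the flow. Also $t_m\le T_0$ for a constant $T_0$. At the times $L<t_2<\dots<t_m$, which are at least $L$ apart, the shares $M_1,\dots,M_m$ are respectively at least $1-2\eta/3$.

By Lemma~\ref{lem:limit}, for every $\epsilon>0$ there is $\delta_0>0$ such that each $\delta_0$-run of $s^*$ with $r<\delta_0$ that starts in $\mathcal B$ stays, on $[0,T_0+1]$, within $\epsilon$ of some flow that starts in $\mathcal B$. For small enough $\epsilon$ and $\delta_0$, such a run has $M_1,\dots,M_m$ exceeding $1-\eta$ in order, and is back in $\mathcal B$ at step $\lceil t_m/r\rceil$. The argument then repeats from that step. Choose an electorate whose scores are within $\delta_0/4$ of $s^*$, up to a multiple of $\ones$. Its $\delta_0/2$-runs are $\delta_0$-runs of $s^*$, so we may take $\delta=\delta_0/2$ and $T=T_0+1$.

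\paragraph{The steady state.} Let $f$ be a steady state of $s^*$. If $f_0=0$, then (W1) gives $f_2=\dots=f_m=0$ in turn. So $f_1=1$, which contradicts (W2). Hence item $0$ wins, $A>H$, and $f_1>0$. Since item $1$ wins too, (W3) shows that no $C_i$ equals $1$. Thus $f_0<h-2d$, and $f_i<2c$ for $2\le i<m$. Now $H=0$, so (W2) gives $A<1$, that is, $f_1<a$. It follows that $f_m>1-h-a-2cn>0$. Applying (W1) downward from $m$, all shares are positive. Steady states of the approximating electorates can accumulate only at steady states of $s^*$, so they are also positive once the approximation is close enough.
\end{proof}

\subsection{Stability of the steady state}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Rescale time so that $\min R=1$ and $\max R=\kappa$. Let $f$ be a steady state with all shares positive. Let $\mathcal E\subset\Delta^R$ be the set of states at which all items tie. It contains $\bff$, and it is a level set of $s$ because the total score is constant. Each $Q^\rho$ is invertible on $Z$. So near $\bff$ the set $\mathcal E$ is a smooth manifold, with tangent space $\{(y^\rho)\in Z^R:\sum_\rho Q^\rho y^\rho=0\}$.

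\paragraph{Reduction to a smooth system.} Put $\widehat Q=\sum_\rho\rho\,Q^\rho(M^\rho)$. By~\eqref{eq:cut} there is a unique vector $\bar x(\bM)$ with coordinate sum $1$ such that
\[
\sum_\rho\rho\,Q^\rho(M^\rho)\,(\bar x-M^\rho)=0 .
\]
It depends smoothly on $\bM$, and $\bar x(\bff)=f$. Fix a neighborhood of $\bff$ on which all coordinates of $\bar x$ are at least some $\gamma>0$, and all off-diagonal entries of $\widehat Q$ are at least some $q>0$. Along a flow, $\dot s=\widehat Q(x-\bar x)$.

At a state of this neighborhood outside $\mathcal E$, some item is not consumed, so $\|x-\bar x\|_1\ge\gamma$. Every item with $x_i>\bar x_i$ is a winner. By~\eqref{eq:cut}, the top score falls at speed at least $q\gamma/n$. The top score equals the constant average score exactly on $\mathcal E$. Hence a flow that starts at a small distance $\epsilon$ from $\bff$ reaches $\mathcal E$ in time $O(\epsilon)$, moving a distance $O(\epsilon)$. It then stays on $\mathcal E$ for as long as it stays in the neighborhood. There $\dot s=0$, so $x=\bar x$ and
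\begin{equation}\label{eq:slide}
\dot M^\rho=\rho\,(\bar x(\bM)-M^\rho).
\end{equation}
Conversely, this vector field is tangent to $\mathcal E$, and its solutions on $\mathcal E$ within the neighborhood are flows. By Lyapunov's linearization theorem, $f$ is stable if all eigenvalues of~\eqref{eq:slide} on $\mathcal E$ at $\bff$ have negative real part. It is unstable if one has positive real part.

\paragraph{The eigenvalues.} From now on evaluate $Q^\rho$ at $f$, and for $\operatorname{Re}z\ge0$ put
\[
Q(z)=\sum_{\rho\in R}\frac{\rho}{z+\rho}\,Q^\rho .
\]
The linearization of~\eqref{eq:slide} is $\dot y^\rho=\rho(\xi-y^\rho)$, where $\xi\in Z$ is determined by $\sum_\rho\rho Q^\rho(\xi-y^\rho)=0$. An eigenvector with eigenvalue $z$ has $y^\rho=\rho\xi/(z+\rho)$ with $\xi\neq0$ in the complexification of $Z$, and tangency says that $Q(z)\xi=0$. Conversely, if $\xi$ is such a vector, these $y^\rho$ are tangent and satisfy $\sum_\rho\rho Q^\rho(\xi-y^\rho)=zQ(z)\xi=0$. So $z$ is an eigenvalue exactly when $D(z)=0$, where $D(z)$ is the determinant of $-Q(z)$ on the complexification of $Z$.

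Since $Q(z)$ has zero column sums, $D(z)$ is the sum of the principal minors of $-Q(z)$ of order $n-1$. For a matrix with zero column sums, the directed matrix-tree theorem~\cite{Tut} evaluates this sum as
\begin{equation}\label{eq:tree}
D(z)=\sum_{F}\ \prod_{(i\to k)\in F}Q(z)_{ki},
\end{equation}
where $F$ ranges over the rooted spanning trees on the $n$ items, with edges directed toward the root.

\paragraph{Stability under~\eqref{eq:threshold}.} The map $z\mapsto\zeta=(z+\kappa)/(z+1)$ sends the open right half-plane onto the open disc with diameter $[1,\kappa]$ when $\kappa>1$. So for $\operatorname{Re}z\ge0$,
\[
|\arg\zeta|\le\arcsin\frac{\kappa-1}{\kappa+1}.
\]
If $z$ is real or $\kappa=1$, all terms of~\eqref{eq:tree} are nonzero and have the same argument, so $D(z)\ne0$. Otherwise the arguments of the numbers $\rho/(z+\rho)$ lie in an interval of length $|\arg\zeta|$, whose two ends are attained at $\rho=1$ and $\rho=\kappa$. Each off-diagonal entry of $Q(z)$ combines these numbers with strictly positive coefficients, so its argument lies in the interior of the interval. The terms of~\eqref{eq:tree} therefore have arguments in a common open interval of length $(n-1)|\arg\zeta|\le\pi$. They lie in an open half-plane, and again $D(z)\ne0$. Thus $f$ is stable.

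\paragraph{Instability otherwise.} If~\eqref{eq:threshold} fails, the open disc contains a point $\zeta_0$ of argument $\pi/(n-1)$. It is a root of $|\zeta_0|^{n-1}+\zeta^{n-1}$. Adding small positive middle coefficients, we obtain a polynomial $\chi(\zeta)=\sum_{k=1}^nc_k\zeta^{k-1}$ with all $c_k>0$ and a root in the open disc.

Let $f=\ones/n$. For each $i<n$ take two switches with threshold $1/n$. One has rate $1$, goes from $i$ to $i+1$, and has slope $\kappa c_{i+1}/c_i$ at the threshold. The other has rate $\kappa$, goes from $i+1$ to $i$, and has slope $1$. Let $s^*$ be their sum, plus the constant vector that makes $s^*(\bff)=0$. For the Jacobians of $s^*$, only one tree with each root $k$ has nonzero weight, and~\eqref{eq:tree} becomes
\[
D^*(z)=\sum_{k=1}^n\frac{c_k}{c_1}\Big(\frac{\kappa}{z+1}\Big)^{k-1}\Big(\frac{\kappa}{z+\kappa}\Big)^{n-k}
=\frac1{c_1}\Big(\frac{\kappa}{z+\kappa}\Big)^{n-1}\chi(\zeta).
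\]
So $D^*$ has a zero with positive real part. Also $D^*(0)>0$, which means that the derivative of $M\mapsto s^*(M,M)$ at $f$ is invertible on $Z$.

Take the electorates given by Lemma~\ref{lem:design}. By the inverse function theorem, for large $j$ the $j$th of them ties all items at a point $f^{(j)}\in\Delta$, with $f^{(j)}\to f$. This point is its steady state, and all its shares are positive. The corresponding functions $D$ converge to $D^*$ locally uniformly on the right half-plane. By Hurwitz's theorem they have a zero there for large $j$, so $f^{(j)}$ is unstable.
\end{proof}

\section{Future Work}\label{sec:future}

For three items and unequal rates, Theorem~\ref{thm:threshold} shows that a steady state using all the items is locally stable. We do not know whether such a society always settles. This is the only number of items for which the question remains open. The electorates of Theorem~\ref{thm:cycle} have sharp thresholds and very unequal boredom coefficients, and it would be useful to know how large a spread is needed when these are bounded. Runoff and Condorcet methods are not covered by our proofs, even for a common rate.

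\end{document}
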